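# On the Least Variance of Unbiased Target Localization with Censored, Noise Free Binary Detectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target is to be located from the positions of the randomly deployed sensors that lie within a known distance $R$ of it. Shoari and Seyedi showed that the center of mass of the possible target region has the least variance, $V$, among unbiased estimators that shift with the data. Here the shift assumption is removed, in every dimension $l$. An unbiased estimator with zero variance at any prescribed location is constructed. Consequently, a minimum variance unbiased (MVU) estimator exists exactly when the allowed locations are pairwise at least $2R$ apart. For a dense deployment, the least worst case variance of an unbiased estimator over a convex set is shown to be $V-4\kappa\lambda(1+o(1))$, with a finite sample error bound. Here $\lambda$ is the first Dirichlet eigenvalue of the set, and $\kappa$ measures the fluctuation of the covariance matrix of the possible target region. An explicit, exactly unbiased estimator attains this value. On the whole space, the center of mass is dominated by an unbiased estimator if and only if $l\ge3$ and at least two sensors are deployed.

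| Symbol | Meaning |
|---|---|
| $\mathbb G$, $\mathcal A(\cdot)$ | Deployment region, volume |
| $\theta$, $\Theta$ | Target location, set of allowed locations |
| $N$, $n$ | Numbers of deployed and reporting sensors |
| $\mathcal B_R(z)$ | Closed ball with radius $R$ and center $z$ |
| $p$, $m$ | $\mathcal A(\mathcal B_R)/\mathcal A(\mathbb G)$ and $Np$ |
| $\mathcal T$ | Possible target region |
| $X$, $\Sigma$ | Center of mass and covariance matrix of $\mathcal T$ |
| $V$ | Variance of $X$ |
| $V^*(\Theta)$ | Least worst case variance of an unbiased estimator |
| $\lambda(\Theta)$ | First Dirichlet eigenvalue of the interior $\Theta^\circ$ |

## I. Introduction

A binary proximity sensor reveals only whether a transmitter is nearby. If its decisions are noise free and only detecting sensors report, the fusion center receives a uniform sample from a ball around the target. The likelihood is discontinuous, so the Cramér–Rao bound is unavailable. Geometric localizers, such as the center of the minimum enclosing circle [3], therefore need another benchmark.

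Shoari and Seyedi [1, Theorem 4] proposed the center of mass of the possible target region as the MVU estimator. Their proof assumes that a competing estimator shifts with the data, so it identifies the best equivariant estimator, in the sense of Pitman [4]. The assumption matters. On the line no MVU estimator exists, by results of Lehmann and Scheffé [5] and Bondesson [6], as Shoari noted later [2].

Some optimality is known to survive without equivariance. Pitman's estimator is minimax when the location is unrestricted [7]. For uniform samples on the line, it attains lower bounds on the averaged risk as the averaging interval grows [8], [9]. When biased competitors are allowed, it is admissible for $l\le2$ [10], [11] and inadmissible for $l\ge3$ [12]. For a bounded Gaussian mean, the best gain from biased estimation is governed by a Dirichlet eigenvalue [13]–[15]. These results do not determine what can be gained without bias, and in the Gaussian case nothing can. Gains without bias are known in regression, where they come from shrinking nuisance coefficients [16], [17].

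This paper treats all unbiased estimators, in every dimension. We first settle the existence of an MVU estimator for every $\Theta$. In particular, the theorem of [1] is false if the shift assumption is simply dropped. Our main result, Theorem 3, gives the sharp statement that replaces it. For convex $\Theta$ with inradius $\rho$,
$$V^*(\Theta)=V-4\kappa\lambda(\Theta)\Big(1+O\big((R/(m\rho))^{2/5}\big)\Big).$$
We also characterize all variance reductions attainable at this order, and we exhibit a Stein effect within the unbiased class, with its best constant. To our knowledge, the second order term is new even for $l=1$.

Section II fixes the model, and Section III studies the possible target region. Section IV settles the existence question and proves a lower bound. Section V constructs unbiased estimators, whose optimality is shown in Section VI. Section VII evaluates the constants on the line, and Section VIII concludes.

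## II. Problem Formulation

We use the model of [1]. The $N$ sensors are independent and uniform in a bounded region $\mathbb G\subset\mathbb R^l$. Those in $\mathcal B_R(\theta)$ report their locations $\mathbf Z=(z_1,\dots,z_n)$, and $R$ is known. The target lies in a known nonempty set $\Theta$ whose points satisfy $\mathcal B_{2R}(\theta)\subset\mathbb G$, so $p\le1/2$. We condition on $n\ge1$.

Thus $n$ is binomial$(N,p)$ conditioned to be positive. Given $n$, the $z_i$ are independent and uniform on $\mathcal B_R(\theta)$. This description defines a law $P_\theta$ for every $\theta\in\mathbb R^l$. The choice $\Theta=\mathbb R^l$ is the idealization in which the borders of $\mathbb G$ are ignored.

An estimator is any Borel function $g(\mathbf Z)\in\mathbb R^l$. It is unbiased on $\Theta$ if $E_\theta g=\theta$ for all $\theta\in\Theta$, and its variance is then $\operatorname{Var}_\theta g=E_\theta|g-\theta|^2$. It is MVU if it minimizes this variance among unbiased estimators at every $\theta\in\Theta$. We set
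$$V^*(\Theta)=\inf_{g\text{ unbiased on }\Theta}\ \sup_{\theta\in\Theta}\operatorname{Var}_\theta g .$$

The letters $c,C$ denote positive constants that depend only on $l$ and may change from line to line. The norm of $L^2(\mathbb R^l)$ is $\|\cdot\|$, and
$$\lambda(\Theta)=\inf\{\|\nabla\phi\|^2:\ \phi\in C_c^\infty(\Theta^\circ),\ \|\phi\|=1\}.$$

## III. Statistics of the Possible Target Region

The region $\mathcal T=\bigcap_i\mathcal B_R(z_i)$ is convex, contains $\theta$, and almost surely has positive volume. Let $X$ and $\Sigma$ be the mean and covariance matrix of the uniform law on $\mathcal T$. Put
$$Y=(n,z_2-z_1,\dots,z_n-z_1),\qquad U=\theta-X .$$
The quantities $X-z_1$, $\mathcal T-X$ and $\Sigma$ are functions of $Y$. Hence every estimator can be written as $X+h(X,Y)$. We write $E_Y$ for expectation given $Y$. The first lemma is the computation underlying [1] and [4].

**Lemma 1.** *The law of $(Y,U)$ does not depend on $\theta$. Given $Y$, the vector $U$ is uniform on $\mathcal T-X$. In particular $|U|\le2R$, $E_YU=0$ and $E_Y[UU^{\mathsf T}]=\Sigma$.*

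*Proof.* The pair $(Y,U)$ is a function of the points $z_i-\theta$, whose law does not depend on $\theta$. Given $n$, the density of $\mathbf Z$ is a constant times the indicator of $\theta-z_1\in\mathcal T-z_1$. So, given $Y$, the vector $\theta-z_1$ is uniform on $\mathcal T-z_1$. Now subtract $X-z_1$. ∎

Define
$$V=E|U|^2,\quad \sigma^2=\frac Vl,\quad M=\Sigma-\sigma^2I,\quad \kappa=\frac1lE\operatorname{tr}(M^2),\quad \tau=(E|U|^6)^{1/6}.$$
Invariance under orthogonal maps fixing $\theta$ gives
$$E\Sigma=\sigma^2I,\qquad E[M^2]=E[\Sigma^2]-\sigma^4I=\kappa I. \tag{1}$$

**Lemma 2.** *We have $\kappa>0$ if and only if $N\ge2$. If $m\ge1$, each of $V^{1/2}$, $\kappa^{1/4}$ and $\tau$ lies between $cR/m$ and $CR/m$.*

*Proof.* Take $R=1$ and $\theta=0$. The inequalities of Jensen and Cauchy–Schwarz give
$$V\le\tau^2,\qquad l^{-2}\operatorname{Var}(\operatorname{tr}\Sigma)\le\kappa\le\tau^4. \tag{2}$$
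If two reporting sensors are at least $2\sqrt{1-s^2}$ apart, then $\mathcal T$ lies within distance $s$ of their midpoint, so $\operatorname{tr}\Sigma\le s^2$. If $n=1$, then $\Sigma=I/(l+2)$. These facts prove the first claim.

Now let $m\ge1$. The event on which we condition has probability at least $1-e^{-1}>1/2$. Fix unit vectors $\omega_1,\dots,\omega_d$ such that every unit vector is within $1/2$ of one of them. For $0<s\le2$ let
$$H_j(s)=\{z:\ 1-s/2<|z|\le1,\ |z/|z|+\omega_j|\le1/2\}.$$
Before conditioning, each sensor falls in $H_j(s)$ with probability at least $c_0ps$, where $c_0>0$ depends only on $l$. If $|t|=s$, $|t/s-\omega_j|\le1/2$ and $z\in H_j(s)$, then
$$|z-t|\ge|z|-t\cdot z/|z|\ge|z|+s/2>1 .$$
So if every $H_j(s)$ contains a sensor, convexity gives $T:=\max_{t\in\mathcal T}|t|<s$. Therefore $P(T\ge s)\le2d\,e^{-c_0ms}$. Since $|U|\le T$, we obtain $\tau\le C/m$.

By (2) and $V=E\operatorname{tr}\Sigma$, it remains to show that
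$$P\Big(\operatorname{tr}\Sigma\ge\frac1{12m^2}\Big)\ge c,\qquad P\Big(\operatorname{tr}\Sigma\le\frac1{16m^2}\Big)\ge c. \tag{3}$$

All reporting sensors lie in $\mathcal B_{1-1/(2m)}(0)$ with probability $E(1-\frac1{2m})^{ln}\ge4^{-l}$, by Jensen's inequality and $En\le2m$. In that event $\mathcal T\supset\mathcal B_{1/(2m)}(0)$. A ball has the least moment of inertia among sets of its volume, so $\operatorname{tr}\Sigma\ge\frac l{l+2}(2m)^{-2}$. This proves the first bound in (3).

For the second, suppose first that $N\ge d$. Form $d$ disjoint groups of at least $N/(2d)$ sensors each. With probability at least $(1-e^{-c_0/(8d)})^d$, group $j$ meets $H_j(1/(4m))$ for every $j$. In that event $\operatorname{tr}\Sigma\le T^2\le1/(16m^2)$.

If $N<d$, then $p\ge1/d$, $m\le d$ and $N=m/p\ge2$. With probability at least $c$, the first two sensors both report and are at least $2\sqrt{1-(4d)^{-2}}$ apart. Again $\operatorname{tr}\Sigma\le1/(16m^2)$. ∎

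## IV. Existence of an MVU Estimator and a Lower Bound

### A. Variance at One Location

The next construction extends the classical rounding estimator on the line. It uses functions whose integral over every ball of a given radius vanishes. Such functions and their Bessel expansions are familiar from the Pompeiu problem [18].

**Theorem 1.** *For every $\theta_0$ there is an estimator that is unbiased on $\mathbb R^l$, has finite variance everywhere, and has zero variance at $\theta_0$. An MVU estimator on $\Theta$ exists if and only if distinct points of $\Theta$ are at least $2R$ apart.*

*Proof.* Take $R=1$, $\theta_0=0$ and $\alpha=l/2$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\alpha$, and put
$$u_k(x)=|x|^{-\alpha}J_\alpha(j_k|x|)\,x .$$
This is a constant multiple of the gradient of $\int_{|\omega|=1}e^{ij_k\omega\cdot x}\,d\omega$. The Fourier transform of the unit ball, $(2\pi)^\alpha|\xi|^{-\alpha}J_\alpha(|\xi|)$, vanishes for $|\xi|=j_k$. Hence $u_k$ integrates to zero over every unit ball.

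We use three classical facts [19, Chapters 7, 15, 18], in which $\gamma_1,\gamma_2$ depend only on $\alpha$:

- $t^\alpha=\sum_ka_kJ_\alpha(j_kt)$ in $L^2((0,1),t\,dt)$, with $a_k=2/(j_kJ_{\alpha+1}(j_k))=O(k^{-1/2})$;
- $j_k=k\pi+\gamma_1+O(1/k)$;
- $J_\alpha(t)=\sqrt{2/(\pi t)}\,\big(\cos(t-\gamma_2)+O(1/t)\big)$ as $t\to\infty$.

In polar coordinates, the first fact says that $\sum_ka_ku_k(x)=x$ in $L^2(\mathcal B_1(0))$. The others give, uniformly for $t$ in any fixed interval $[1,L]$,
$$a_kJ_\alpha(j_kt)=t^{-1/2}\,\tilde a_k\cos\big((k\pi+\gamma_1)t-\gamma_2\big)+O(k^{-2}),\qquad \tilde a_k=O(1/k).$$
The Fourier series $\sum_k\tilde a_ke^{ik\pi t}$ converges in $L^2$ on bounded intervals. So $u=\sum_ka_ku_k$ converges in $L^2$ on every bounded subset of $\mathbb R^l$. The limit integrates to zero over every unit ball, and $u(x)=x$ almost everywhere on $\mathcal B_1(0)$. The estimator $z_1-u(z_1)$ therefore has the stated properties.

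It follows that an MVU estimator must equal $\theta$ almost surely under $P_\theta$, for every $\theta\in\Theta$. This is impossible if $\Theta$ contains two points less than $2R$ apart, because their laws are not mutually singular. If there are no such points, $z_1$ determines $\theta$ almost surely, which gives an estimator with zero variance on $\Theta$. ∎

### B. Variance Averaged over Locations

Theorem 1 rules out any positive lower bound at a single location. We therefore average, in the spirit of the van Trees inequality [20]. That inequality itself does not apply, because the likelihood is discontinuous.

**Theorem 2.** *Let $\phi\in C_c^\infty(\mathbb R^l)$ be nonnegative, and let $g$ be unbiased on $\{\phi>0\}$. Then*
$$\int\phi(\theta)^2\,(V-\operatorname{Var}_\theta g)\,d\theta\le\Big(2\sqrt\kappa\,\|\nabla\phi\|+15\,\tau^3\|\Delta\phi\|\Big)^2. \tag{4}$$

*Proof.* We may assume $\int\phi^2\operatorname{Var}_\theta g\,d\theta<\infty$. Write $g=X+h(X,Y)$, and put
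$$b=2\sigma^2\nabla\phi,\qquad f=\phi(x+U),\qquad \bar f=E_Yf,\qquad W=fU-b(x+U).$$
Note that $b$ vanishes wherever $\phi$ does. Unbiasedness, followed by the substitution $\theta=x+U$, gives
$$\int\phi^2\operatorname{Var}_\theta g\,d\theta+\|b\|^2=\int E_\theta|\phi(\theta)(g-\theta)+b(\theta)|^2\,d\theta=\int E|f\,h(x,Y)-W|^2\,dx .$$
The case $h=0$ reads $V\|\phi\|^2+\|b\|^2=\int E|W|^2dx$. For fixed $(x,Y)$, minimizing over the vector $h(x,Y)$ yields
$$E_Y|fh-W|^2\ge E_Y|W|^2-Q^2,\qquad Q=\frac{|E_Y[fW]|}{(E_Yf^2)^{1/2}},$$
where $Q=0$ if the denominator vanishes. The left side of (4) is thus at most $\int EQ^2\,dx$.

Introduce the remainders
$$e_1=\phi(x+U)-\phi(x)-U\cdot\nabla\phi(x),\qquad e_2=\nabla\phi(x+U)-\nabla\phi(x).$$
From $f^2=(f-\bar f)^2+2\bar ff-\bar f^2$ and Lemma 1 we get
$$E_Y[fW]=2\bar f\,M\nabla\phi(x)+2\bar f\,E_Y[e_1U]-2\sigma^2E_Y[fe_2]+E_Y[(f-\bar f)^2U].$$
We have $\bar f\le(E_Yf^2)^{1/2}$ and $(f-\bar f)^2\le2(f+\bar f)(\sqrt f-\sqrt{\bar f})^2$. So the Cauchy–Schwarz inequality gives
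$$Q\le2|M\nabla\phi(x)|+2E_Y|e_1U|+2\sigma^2\big(E_Y|e_2|^2\big)^{1/2}+4\Big(E_Y\big[(\sqrt f-\sqrt{\bar f})^4|U|^2\big]\Big)^{1/2}. \tag{5}$$

We bound the four terms in the norm $(\int E|\cdot|^2dx)^{1/2}$. By (1), the first has norm $2\sqrt\kappa\|\nabla\phi\|$. For fixed $U$, Plancherel's theorem gives $\|e_1\|\le\frac12|U|^2\|\Delta\phi\|$ and $\|e_2\|\le|U|\,\|\Delta\phi\|$. The second and third terms therefore have norms at most $\tau^3\|\Delta\phi\|$ and $2\tau^3\|\Delta\phi\|$.

The fourth needs a square root estimate of the Lions–Villani type [21]. For $\delta>0$ let $F=\int|\nabla\phi|^4/(\phi+\delta)^2$. Integration by parts gives
$$F=\int\frac{|\nabla\phi|^2\Delta\phi+2\,\nabla\phi^{\mathsf T}D^2\phi\,\nabla\phi}{\phi+\delta}\le3F^{1/2}\|\Delta\phi\|,$$
since $\|D^2\phi\|=\|\Delta\phi\|$ in the Frobenius norm. Hence $\int|\nabla\sqrt{\phi+\delta}|^4=F/16\le\frac9{16}\|\Delta\phi\|^2$. Integrating along a segment and letting $\delta\to0$, we obtain, for every vector $y$,
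$$\int\big|\sqrt{\phi(x+y)}-\sqrt{\phi(x)}\big|^4dx\le\tfrac9{16}|y|^4\|\Delta\phi\|^2. \tag{6}$$
Let $\tilde U$ be a conditionally independent copy of $U$ given $Y$. Then $\sqrt{\bar f}$ is the conditional $L^2$ norm of $\sqrt{\phi(x+\tilde U)}$. The triangle and Jensen inequalities give
$$(\sqrt f-\sqrt{\bar f})^4\le E\Big[\big(\sqrt{\phi(x+U)}-\sqrt{\phi(x+\tilde U)}\big)^4\,\Big|\,Y,U\Big].$$
By (6) and Hölder's inequality, the fourth term of (5) has norm at most
$$3\|\Delta\phi\|\big(E[|U-\tilde U|^4|U|^2]\big)^{1/2}\le12\tau^3\|\Delta\phi\|.$$
Adding the four bounds proves (4). ∎

**Remark 1.** Apply (4) to $\phi(\cdot/L)$ and let $L\to\infty$. Every estimator unbiased on $\mathbb R^l$ then has $\sup_\theta\operatorname{Var}_\theta g\ge V$. An estimator that shifts with the data has constant variance, so the optimality proved in [1] is a special case.

## V. Unbiased Corrections of the Center of Mass

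Let $(Y',U',\Sigma')$ be an independent copy of $(Y,U,\Sigma)$, and let $E'$ integrate over this copy only. For a smooth vector field $v$ on $\mathbb R^l$ define
$$g_v=X+E'\big[(\Sigma-\Sigma')\,v(X-U')\big]. \tag{7}$$
This estimator is not randomized, and it uses the data only through $X$ and $\Sigma$. Roughly, it moves $X$ along $v$ when $\mathcal T$ is larger than usual and against $v$ when $\mathcal T$ is smaller. The shift by $U'$ makes the two biases cancel exactly. Its variance involves Stein's expression $2\operatorname{div}v+|v|^2$ [22], which we reach by a Taylor expansion of the kind used by Brown [12].

**Lemma 3.** *The estimator $g_v$ is unbiased on $\mathbb R^l$. With $\beta_k=\sup_{\mathcal B_{4R}(\theta)}|D^kv|$,*
$$\Big|\operatorname{Var}_\theta g_v-V-\kappa\big(2\operatorname{div}v(\theta)+|v(\theta)|^2\big)\Big|\le C\tau^6(\beta_3+\beta_0\beta_2+\beta_1^2).$$

*Proof.* Put $\Gamma=\Sigma-\Sigma'$ and $S=U+U'$, so that $|S|\le4R$. Under $P_\theta$,
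$$h:=g_v-X=E'[\Gamma v(\theta-S)].$$
Exchanging the two copies preserves $S$ and changes the sign of $\Gamma$. Hence $Eh=0$, which proves unbiasedness. Moreover,
$$\operatorname{Var}_\theta g_v=V-2E[U^{\mathsf T}\Gamma v(\theta-S)]+E|h|^2 .$$
The remainders below are bounded by Hölder's inequality, using $E|S|^6+E|\Gamma|^3+E|M|^3\le C\tau^6$. We also use that $(\Sigma,U)$ and $(\Sigma,-U)$ have the same law, by reflection through $\theta$.

In $E[U^{\mathsf T}\Gamma v(\theta-S)]$, expand $v$ to second order around $\theta$. The terms of orders zero and two are odd in $(U,U')$, so they vanish. The remainder is at most $C\tau^6\beta_3$. By Lemma 1 and (1), the term of order one is
$$-E[U^{\mathsf T}\Gamma\,Dv(\theta)\,U]=-\operatorname{tr}\big(Dv(\theta)\,E[\Sigma\Gamma]\big)=-\kappa\operatorname{div}v(\theta).$$

Next write $h=Mv(\theta)+E'[\Gamma(v(\theta-S)-v(\theta))]$. The first summand has mean square $\kappa|v(\theta)|^2$, and the second has mean square at most $C\tau^6\beta_1^2$. In their expected inner product, the term linear in $S$ vanishes by reflection, and the remainder is at most $C\tau^6\beta_0\beta_2$. ∎

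As in the Gaussian theory [13]–[15], we choose $v$ from an eigenfunction.

**Lemma 4.** *Let $\Omega$ be bounded, open and connected, and suppose that $\Theta$ is at distance at least $r>0$ from its complement. Let $\psi>0$ be the first Dirichlet eigenfunction of $\Omega$. There is a smooth field $v$, equal to $2\nabla\log\psi$ near $\Theta$, such that*
$$|\operatorname{Var}_\theta g_v-V+4\kappa\lambda(\Omega)|\le C\tau^6r^{-4}\qquad(\theta\in\Theta).$$

*Proof.* Let $\Omega_s=\{x:\operatorname{dist}(x,\Omega^c)\ge s\}$. Since $\Omega$ contains an open ball of radius $r$, we have $\lambda(\Omega)r^2\le C$. Apply Harnack's inequality and interior derivative estimates [23, Chapters 6, 8] to $\Delta\psi+\lambda(\Omega)\psi=0$, on balls of radius $r/4$. They give $|D^k\psi|\le Cr^{-k}\psi$ on $\Omega_{r/4}$ for $k\le4$.

Mollify the indicator of $\Omega_{r/2}$ at scale $r/4$. The resulting function $\chi$ is supported in $\Omega_{r/4}$, equals one on $\Omega_{3r/4}$, and satisfies $|D^k\chi|\le Cr^{-k}$ for $k\le3$. Let $v=2\chi\nabla\log\psi$, extended by zero. Then $|D^kv|\le Cr^{-k-1}$ on all of $\mathbb R^l$ for $k\le3$. On $\Theta$,
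$$2\operatorname{div}v+|v|^2=4\Delta\psi/\psi=-4\lambda(\Omega).$$
Now apply Lemma 3. ∎

## VI. Optimum Unbiased Estimators

### A. Bounded Set of Target Locations

**Theorem 3.** *Let $m\ge1$, and let $\Theta$ be bounded and convex with inradius $\rho>0$. If $\varepsilon=R/(m\rho)\le c$, then*
$$\left|\frac{V-V^*(\Theta)}{4\kappa\lambda(\Theta)}-1\right|\le C\varepsilon^{2/5}. \tag{8}$$
*Moreover, there is an estimator of the form (7) for which (8) holds at every $\theta\in\Theta$ with $\operatorname{Var}_\theta g_v$ in place of $V^*(\Theta)$. The constants depend only on $l$.*

*Proof.* Put the origin at the center of a largest inscribed ball. Let $\lambda=\lambda(\Theta)$, $\eta=\varepsilon^{2/5}$ and $r=\eta\rho$. The set $\Theta$ contains an open ball of radius $\rho$. By John's ellipsoid theorem, it lies in a slab of width $2l\rho$. So $c\le\lambda\rho^2\le C$. Lemma 2 gives $\tau^4\le C\kappa$ and $\tau\le C\varepsilon\rho$.

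*Attainment.* By convexity, $\Theta$ is at distance at least $r$ from the complement of $\Omega=(1+\eta)\Theta^\circ$. We have $\lambda(\Omega)=\lambda/(1+\eta)^2$ and
$$\tau^6r^{-4}\le C\kappa\lambda\,\varepsilon^2\eta^{-4}=C\kappa\lambda\eta .$$
Lemma 4 now gives the second assertion, and with it $V-V^*(\Theta)\ge4\kappa\lambda(1-C\eta)$.

*Converse.* Let $\psi\ge0$ be the first Dirichlet eigenfunction of $(1-\eta)\Theta^\circ$, extended by zero, with $\|\psi\|=1$. Then $\|\nabla\psi\|=\sqrt\lambda/(1-\eta)$. Let $\zeta$ be a smooth probability density supported in $\mathcal B_{r/2}(0)$ with $\int|\nabla\zeta|\le C/r$, and put $\phi=\psi*\zeta$. This function is smooth, nonnegative and supported in $\Theta^\circ$. It satisfies
$$\|\nabla\phi\|\le\|\nabla\psi\|,\qquad \|\Delta\phi\|\le\frac Cr\|\nabla\psi\|,\qquad \|\phi\|\ge1-r\|\nabla\psi\|\ge1-C\eta .$$
Also $\tau^3/r\le C\sqrt\kappa\,\varepsilon/\eta\le C\sqrt\kappa\,\eta$. For every $g$ unbiased on $\Theta$, Theorem 2 therefore yields
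$$V-\sup_\Theta\operatorname{Var}_\theta g\le\frac{\big(2\sqrt\kappa\|\nabla\phi\|+15\tau^3\|\Delta\phi\|\big)^2}{\|\phi\|^2}\le4\kappa\lambda(1+C\eta).\qquad∎$$

**Remark 2.** By Lemma 2, $1-V^*(\Theta)/V$ lies between $c\varepsilon^2$ and $C\varepsilon^2$. This is the exact order to which the benchmark $V$ of [1] is valid, in the worst case, against all unbiased estimators.

**Remark 3.** Suppose that bias is allowed. In the proof of Theorem 2 take $b=0$, so that unbiasedness is not used, and in (7) delete $\Sigma'$. The same calculations then apply to the mean square error, with $\Sigma$ in place of $M$ and $\Gamma$. So (8) holds for the minimax mean square error with $\kappa+\sigma^4$ in place of $\kappa$. The term $4\sigma^4\lambda$, familiar from the Gaussian case [13]–[15], is thus the part of the gain that requires bias.

The next theorem describes how the gain can be distributed over $\Theta$.

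**Theorem 4.** *Fix $\mathbb G$, $R$, a bounded convex $\Theta$ with nonempty interior, and a continuous function $q$ on $\overline\Theta$. Let $N\to\infty$. There are estimators $g_N$, unbiased on $\Theta$, with*
$$\operatorname{Var}_\theta g_N\le V-4\kappa q(\theta)+o(\kappa)\quad\text{uniformly on }\Theta$$
*if and only if $\int q\phi^2\le\|\nabla\phi\|^2$ for all nonnegative $\phi\in C_c^\infty(\Theta^\circ)$.*

*Proof.* By Lemma 2, $\tau^6/\kappa\to0$. Dividing (4) by $4\kappa$ proves necessity.

For sufficiency, put the origin in $\Theta^\circ$ and fix $\delta>0$. Choose a smooth $\tilde q$ with $q-\delta\le\tilde q\le q$ on $\overline\Theta$. The first Dirichlet eigenvalue of $-\Delta-\tilde q$ on $\Theta^\circ$ is the infimum of the Rayleigh quotient over nonnegative test functions, so it is nonnegative. Its positive eigenfunction $\psi$ therefore satisfies $-\Delta\psi/\psi\ge\tilde q$.

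For small $\eta>0$, the function $\psi_\eta(x)=\psi(x/(1+\eta))$ is smooth and positive near $\overline\Theta$, and $-\Delta\psi_\eta/\psi_\eta\ge q-2\delta$ on $\Theta$. Take a smooth compactly supported $v$, independent of $N$, that equals $2\nabla\log\psi_\eta$ near $\overline\Theta$. For all large $N$, Lemma 3 gives $\operatorname{Var}_\theta g_v\le V-4\kappa(q(\theta)-3\delta)$ on $\Theta$. Now let $\delta$ tend to zero slowly with $N$. ∎

A uniform improvement needs neither convexity nor a dense deployment.

**Theorem 5.** *If $N\ge2$, then $V^*(\Theta)<V$ for every bounded $\Theta$. If $N=1$ and $\Theta$ contains a ball of radius $R$, then $V^*(\Theta)=V$.*

*Proof.* Let $N\ge2$, so that $\kappa>0$. Take $r$ with $\Theta\subset\mathcal B_r(0)$, and apply Lemma 4 to the open ball of radius $2r$ around the origin. The variance on $\Theta$ is at most $V-c\kappa r^{-2}+C\tau^6r^{-4}$, which is less than $V$ for large $r$.

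Let $N=1$. Then $U$ and $U'$ are independent and uniform on $\mathcal B_R(0)$. Suppose that $g=X+h(X)$ is unbiased with bounded variance on $\mathcal B_R(\theta_0)$. Symmetry, followed by unbiasedness at $\theta_0-U'$, gives
$$E[U\cdot h(\theta_0-U-U')]=E[U'\cdot h(\theta_0-U-U')]=0 .$$
Hence the average of $\operatorname{Var}_\theta g$ over $\theta\in\mathcal B_R(\theta_0)$ equals
$$V+E|h(\theta_0-U-U')|^2. \tag{9}$$
This is at least $V$, and $X$ attains $V$. ∎

### B. Unrestricted Target Location

**Theorem 6.** *Let $\Theta=\mathbb R^l$. An unbiased estimator with variance at most $V$ everywhere, and less than $V$ somewhere, exists if and only if $l\ge3$ and $N\ge2$. In that case, for all large $a$, the field $v(x)=-(l-2)x/(a^2+|x|^2)$ satisfies*
$$\operatorname{Var}_\theta g_v\le V-\frac{\kappa(l-2)^2}{a^2+|\theta|^2}\qquad\text{for all }\theta. \tag{10}$$
*The constant is best possible: every unbiased $g$ has*
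$$\liminf_{|\theta|\to\infty}|\theta|^2(V-\operatorname{Var}_\theta g)\le\kappa(l-2)^2 .$$

*Proof.* Let $l\ge3$ and $N\ge2$, and put $w=a^2+|\theta|^2$. Direct differentiation gives
$$2\operatorname{div}v(\theta)+|v(\theta)|^2=-\frac{(l-2)^2}{w}-\frac{(l^2-4)a^2}{w^2}.$$
For $a\ge4R$ we have $\beta_k\le Cw^{-(k+1)/2}$, so the error in Lemma 3 is at most $C\tau^6/w^2$. This proves (10) as soon as $\kappa(l^2-4)a^2\ge C\tau^6$.

For sharpness, suppose that $V-\operatorname{Var}_\theta g\ge A/|\theta|^2$ for large $|\theta|$. Apply (4) to $\phi(\cdot/L)$, where $\phi\in C_c^\infty(\mathbb R^l\setminus\{0\})$ is nonnegative, and let $L\to\infty$. This gives
$$A\int\frac{\phi(x)^2}{|x|^2}\,dx\le4\kappa\|\nabla\phi\|^2 .$$
The infimum of $\|\nabla\phi\|^2/\int\phi^2|x|^{-2}$ over such $\phi$ is Hardy's constant $(l-2)^2/4$. So $A\le\kappa(l-2)^2$.

In the remaining cases, let $g=X+h$ be unbiased with variance at most $V$ everywhere. If $N=1$, then (9), applied for every $\theta_0$, gives $h=0$ almost everywhere.

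For $l\le2$ the conclusion is classical [10], [11], and it also follows from (4). The unbiased estimator $\bar g=X+h/2$ satisfies $V-\operatorname{Var}_\theta\bar g\ge\frac14E_\theta|h|^2$. Let $\phi_k$ be the convolution of $\min\{1,(2-\log|x|/\log k)_+\}$ with a fixed mollifier. Then $\phi_k\to1$ pointwise, while $\|\nabla\phi_k\|$ and $\|\Delta\phi_k\|$ tend to zero. By (4) and Fatou's lemma,
$$\int E|h(x,Y)|^2\,dx=\int E_\theta|h|^2\,d\theta=0 .$$
Since $X$ has a density given $Y$, we conclude in both cases that $g=X$ almost surely under every $P_\theta$. ∎

## VII. Explicit Constants in One Dimension

Let $l=1$. Given $n$, the length of $\mathcal T$ divided by $2R$ has the Beta$(2,n-1)$ law, read as the point mass at one when $n=1$. Its second and fourth moments give
$$V=E\,\frac{2R^2}{(n+1)(n+2)},\qquad \kappa=E\,\frac{40R^4}{3(n+1)(n+2)(n+3)(n+4)}-V^2 .$$
As $N\to\infty$ with $\mathbb G$ and $R$ fixed, $V\sim2R^2/m^2$ and $\kappa\sim28R^4/(3m^4)$. For an interval $\Theta$ of length $L$ we have $\lambda(\Theta)=\pi^2/L^2$, so Theorem 3 gives
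$$V-V^*(\Theta)\sim\frac{112\,\pi^2R^4}{3\,m^4L^2}.$$
Here $\kappa/(\kappa+\sigma^4)\to7/10$. By Remark 3, unbiased estimators asymptotically achieve 70 percent of the worst case gain over the midrange that is available to arbitrary estimators.

## VIII. Conclusion

Without the shift assumption, an MVU estimator exists only when the reports determine the target exactly. With two or more sensors, the center of mass can be improved uniformly and without bias on every bounded set. On the whole space this is possible exactly when $l\ge3$. On a convex set the best uniform improvement is $4\kappa\lambda(\Theta)$ to leading order. It is achieved by a correction that uses only the center of mass and covariance matrix of the possible target region.

We do not claim that the exponent $2/5$ in (8) is optimal. The lower bounds also apply to estimators that do not know $R$, but the best attainable variance for an unknown radius is not determined here.
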